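# Causal Discovery by Forecasting: Nonparametric Identifiability from Independently Drifting Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from changing distributions rests on a postulate: the factors of the causal factorization change independently, and those of other factorizations do not. The second half is usually assumed, and it is false for some standard priors. We show that it becomes a theorem when the mechanisms remember their past without being frozen. If both factorizations of a pair of variables drift independently, then either the drift does not pass between the variables, or fixed transformations of them obey a linear Gaussian model with Gaussian random means. This holds on general sample spaces, with no functional form and no smoothness. We then consider one time series generated by an acyclic graph of nonparametric mechanisms, driven by first-order autoregressions or other reversible Markov states. Outside the two exceptional forms, a set of variables can be optimally forecast from its own past observations if and only if it contains all its causes. Hence the graph and the law of the mechanisms are identifiable, and the causal orders are exactly the orders in which modular forecasting is optimal.

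## 1. Introduction

When the mechanisms behind a time series change, one would like both to find the causal graph and to forecast the series. Huang, Zhang, Gong and Glymour (2019) proposed that these tasks help each other. In their state-space model, each coefficient and log-variance of a linear structural equation follows its own autoregression. They proved identifiability for first-order drift with fixed noise variances, and gave experimental evidence that the causal model forecasts better. They left changing variances without a proof, and nonlinear mechanisms for future work.

Two general questions lie behind that work. Does independent change by itself determine causal direction, whatever the form of the mechanisms? And does the causal factorization have a forecasting advantage that every other factorization lacks?

There is a known obstacle. If a contingency table has a Dirichlet law, its marginal is independent of its conditional in *both* directions. The same is true of Gaussian distributions under a normal-Wishart law (Geiger & Heckerman, 1997, 2002). Direction is therefore lost if such a distribution is drawn once and frozen. It is also lost if the distribution is redrawn independently at each step. Drift lies between these extremes, and we show that it is far more rigid than either. Our contributions are as follows.

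- In Section 3, we define a time-varying causal model with nonparametric mechanisms, for discrete, continuous or vector-valued variables.
- In Section 4, we prove that independent change in both directions forces one of two explicit forms (Theorem 1). Outside them, the law of a single time series identifies the graph (Theorem 2).
- In Section 5, we obtain a strongly consistent estimator of the causal order for finite-valued variables.
- In Section 6, we show that modular forecasts are optimal exactly in the causal orders (Theorem 3).

## 2. Motivation and Related Work

The link between autonomous mechanisms, exogeneity and prediction is old in econometrics (Granger, 1969; Engle et al., 1983; Hoover, 1990). Independent change has been used to orient edges in linear systems (Ghassami et al., 2018) and in the nonparametric method CD-NOD (Huang et al., 2020). The latter takes as a premise that changes are generically dependent in the wrong direction. Recent results for regime-switching models allow lagged effects, but use finitely many regimes and exponential families (Hulsman et al., 2026).

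The closest general theory is the causal de Finetti framework of Guo et al. (2023); see also Reizinger et al. (2024). It translates independent mechanisms into conditional independences among exchangeable observations. Its identifiability theorem assumes faithfulness to an extended graph, which says that the reverse independences fail. Dirichlet laws violate this assumption. We derive the failure of the reverse independences from the dynamics.

Temporal dependence is also a source of identifiability in nonlinear ICA, again with Gaussian-like exceptions (Hyvärinen & Morioka, 2017; Schell & Oberhauser, 2023). Those results concern scalar sources observed through a smooth invertible map. Here the sources are random probability distributions, and each is seen through one draw. The first step of our proof is an operator version of their argument with mixed derivatives of a two-time log-density.

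Finally, Bengio et al. (2020) proposed to recognize the causal factorization by how fast it adapts. Le Priol et al. (2021) showed that for gradient methods the anticausal one can adapt faster. Theorem 3 compares the best possible modular forecasters, and for them the causal orders are singled out.

## 3. Time-Varying Nonparametric Causal Models

All spaces are standard Borel, and each variable has a fixed σ-finite reference measure. Let $\mathcal G$ be a DAG on a finite set $V$. Write $\mathrm{pa}(i)$ for the parents of $i$ and $\mathrm{an}(i)$ for its strict ancestors. A set is *ancestral* if it contains the parents of all its members.

An *independent-change model* on $\mathcal G$ consists of mutually independent hidden processes $(\theta_{i,t})_{t\in\mathbb Z}$, $i\in V$, and jointly measurable positive conditional densities $p_i$. Given all states, the observations $X_t$ are independent, with densities

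$$p_t(x)=\prod_{i\in V}p_i\big(x_i\mid x_{\mathrm{pa}(i)};\theta_{i,t}\big). \tag{1}$$

We use two properties of a pair $(\xi_0,\xi_1)$ of random elements.

- It is *regular* if its law has a density $d>0$ with respect to the product of its marginals, and $\log d$ is square integrable under that product.
- It has *full memory* if no nonzero square-integrable $\phi(\xi_1)$ satisfies $E[\phi(\xi_1)\mid\xi_0]=0$.

Regularity excludes frozen randomness, and full memory excludes randomness that is forgotten at once. The data-generating model is assumed to have the following properties.

- **(A1)** Each $\theta_i$ is a stationary reversible Markov chain, and $(\theta_{i,0},\theta_{i,1})$ is regular with full memory.
- **(A2)** $p_i(\cdot\mid\cdot\,;\theta_{i,0})\le M_i(\theta_{i,0})$, where $M_i(\theta_{i,0})$ has moments of all orders.
- **(A3)** No $p_i$ is almost surely free of one of its parent variables.

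Condition (A1) holds for a vector of independent stationary Gaussian AR(1) processes with coefficients $0<|\alpha|<1$. Indeed, $\log d$ is quadratic, and the transition operator has nonzero eigenvalues on the Hermite basis. Below, "AR(1)" always means such a process, with positive variance. Condition (A1) also holds for constant states, and for finite reversible chains whose transition matrix is invertible with positive entries.

## 4. Model Identifiability

### 4.1 Two Variables at Two Times

Let $p$ be a random positive density on $\mathcal X\times\mathcal Y$, factorized as

$$p(x,y)=\mu(x)\,k(y\mid x)=\nu(y)\,\ell(x\mid y).$$

For $0<\rho<1$, let $R=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. There are two exceptional forms.

**Definition 1.** The random density $p$ is *decoupled* if, for an independent copy $p'$, almost surely

$$\int k(y\mid x)\mu'(x)\,dx=\nu(y),\qquad \int \ell(x\mid y)\nu'(y)\,dy=\mu(x).$$

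Thus neither conditional passes on the variation of its input distribution.

**Definition 2.** The random density $p$ has a *Gaussian component* if there are nonrandom measurable real functions $f(x)$, $g(y)$ and constants $\rho\in(0,1)$, $\tau>0$ with the following properties.

- **(G1)** Almost surely, under $p$, we have $(f(X),g(Y))\sim N(\mathbf m(p),R)$, with $g(Y)-\rho f(X)\perp X$ and $f(X)-\rho g(Y)\perp Y$.
- **(G2)** The random mean satisfies $\mathbf m(p)\sim N(0,\tau R)$.
- **(G3)** For each $u\in\mathbb R^2$, the law of the normalized density $p\,e^{u_1f+u_2g}$ has the same null sets as the law of $p$.

The first theorem needs neither stationarity nor a Markov property.

**Theorem 1.** *Let $(p_0,p_1)$ be a regular pair of random positive densities. Suppose that both factorizations change independently:*

$$(\mu_0,\mu_1)\perp(k_0,k_1)\qquad\text{and}\qquad(\nu_0,\nu_1)\perp(\ell_0,\ell_1). \tag{2}$$

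*If $p_1$ has no Gaussian component, then $\mu_0\perp\nu_1$ and $\nu_0\perp\mu_1$. If in addition the pair has full memory, then $p_1$ is decoupled.*

In particular, suppose that one variable is discrete and that $X_0$ and $Y_1$ are dependent. Then regular drift can be independent in at most one direction. We give proof sketches here and complete proofs in the supplementary material.

*Proof sketch.*

1. The two-time log-density is additive in both factorizations, so it defines a compact operator compatible with both. Unless drift fails to pass between the variables, its eigenspaces contain functions $F(\mu)$ and $G(\nu)$ such that $G-\rho F$ depends only on $k$, and $F-\rho G$ only on $\ell$.
2. The Darmois–Skitovich theorem makes $(F,G)$ Gaussian. It remains Gaussian after reweighting by a geometric mean of likelihoods, because such weights preserve both independences.
3. Hölder's inequality forces the reweighted mean to be additive over the sample points. The summands are $f$ and $g$, and this transfers Gaussianity from the hidden distributions to the observed variables. ∎

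### 4.2 The Whole Graph from One Time Series

Write $X_{B,S}=(X_{i,s})_{i\in B,s\in S}$. Call $B\subseteq V$ *self-predictive* if

$$X_{B,t}\perp X_{V\setminus B,S}\mid X_{B,S}\quad\text{for every } t \text{ and every finite set } S \text{ of earlier times.} \tag{3}$$

This is Granger noncausality, required for every choice of past observation times. It is a property of the observed law alone.

Let $i\in V$, let $W\subsetneq\mathrm{an}(i)$ be ancestral, and put $D=\mathrm{an}(i)\setminus W$. Then $D$ contains a parent of $i$. Let $q^w_t$ be the density of $(X_D,X_i)$ given $X_W=w$ under $p_t$. Call $(i,W)$ *exceptional* if, for almost every $w$, the random density $q^w_0$ is decoupled or has a Gaussian component. This notion involves only the law of the mechanisms at a single time.

**Theorem 2.** *Suppose that model (1) satisfies (A1)–(A3) and has no exceptional pair. Then:*

*(a) A set $B\subseteq V$ is self-predictive if and only if it is ancestral.*

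*(b) If an independent-change model on a DAG $\mathcal G'$, with arbitrary state dynamics, gives the same law of $(X_t)$, then $\mathcal G'$ contains every edge of $\mathcal G$.*

*(c) If that model also satisfies (A1)–(A3), then $\mathcal G'=\mathcal G$, and each process of conditional densities $(p_i(\cdot\mid\cdot\,;\theta_{i,t}))_t$ has the same law in both models.*

*Proof sketch.* By the spectral theorem, (3) extends from distinct times to repeated draws at the same time. Repeated draws reveal $p_t$. It follows that the marginal of $X_B$ and the conditional of the other variables change independently. If $B$ is not ancestral, Theorem 1 then produces an exceptional pair. ∎

The hypothesis holds throughout several standard classes, with no parameter values to exclude.

**Corollary 1.** *Under (A1)–(A3), none of the following models has an exceptional pair, so Theorem 2 applies to each. All listed state coordinates and noises are independent.*

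*(i) Finite-valued variables, where the law of each conditional probability table has a support with nonempty interior. Tables with AR(1) logits are an example.*

*(ii) The nonlinear model*

$$x_{i,t}=a_{i,t}+\varphi_i(x_{\mathrm{pa}(i),t},b_{i,t})+e^{h_{i,t}/2}\varepsilon_{i,t},$$

*where $\varphi_i$ is any measurable function, $a_i$ is AR(1), and $b_i$ is a possibly empty vector of AR(1) processes. At each node, either $\varepsilon_i$ is standard normal and $h_i$ is AR(1), or $h_i=0$ and $\varepsilon_i$ is non-Gaussian with a bounded positive density and a nowhere vanishing characteristic function.*

*(iii) The linear model $x_{i,t}=\sum_{j\in\mathrm{pa}(i)}b_{ij,t}x_{j,t}+e^{h_{i,t}/2}\varepsilon_{i,t}$ with standard normal noise, where each $b_{ij}$ is AR(1) and each $h_i$ is constant or AR(1).*

Case (iii) is the first-order instantaneous model of Huang et al. (2019), including changing variances.

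## 5. Model Identification

Let the variables be finite-valued. Choose summable weights $\omega_S>0$ on the nonempty finite sets $S$ of negative integers. Score an order $\prec$ of $V$ by

$$J(\prec)=\sum_{B}\sum_S\omega_S\,I\big(X_{B,0};X_{V\setminus B,S}\mid X_{B,S}\big),$$

where $B$ ranges over the initial segments of $\prec$. Define $\hat J_n$ by using the empirical distributions of time-shifted patterns in $X_1,\dots,X_n$. Omit patterns too long to occur.

**Corollary 2.** *Under the hypotheses of Theorem 2, almost surely every minimizer of $\hat J_n$ is a topological order of $\mathcal G$ for all large $n$.*

*Proof.* The stationary Markov chain $(\theta_t,X_t)$ has a positive transition density with respect to its stationary law, so it is ergodic. Each empirical information therefore converges almost surely. These informations are uniformly bounded, so $\hat J_n\to J$. There are finitely many orders, and by Theorem 2(a), $J$ vanishes exactly at the topological ones. ∎

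The estimator needs no model of the states and no filtering.

## 6. Forecasting with Time-Varying Causal Models

Let $\mathsf p$ denote densities of the observed process. Given $X_{V,S}$, the Bayes forecast of $X_t$ is $\mathsf p(\cdot\mid X_{V,S})$.

A forecast is *modular in the order* $\prec$ if it is a product of conditional densities in that order, and the factor for $i$ uses only the histories of $i$ and its predecessors. By the chain rule for relative entropy, the best such forecast under logarithmic loss is

$$\hat{\mathsf p}^{\prec}(x_t)=\prod_i\mathsf p\big(x_{i,t}\mid x_{\prec i,t},X_{\preceq i,S}\big).$$

Its excess loss is $\Delta_\prec(S,t)=E\,\mathrm{KL}\big(\mathsf p(\cdot\mid X_{V,S})\,\|\,\hat{\mathsf p}^{\prec}\big)$.

**Theorem 3.** *Under the hypotheses of Theorem 2, $\Delta_\prec(S,t)=0$ for all $t$ and all finite sets $S$ of earlier times if and only if $\prec$ is a topological order of $\mathcal G$. In that case each factor needs only the histories of one variable and its parents.*

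*Proof.* Abbreviate $p_i(x_{i,s}\mid x_{\mathrm{pa}(i),s};\theta_{i,s})$ by $p_{i,s}$. Since the state processes are independent, the Bayes forecast equals

$$\prod_i\frac{E\big[p_{i,t}\prod_{s\in S}p_{i,s}\big]}{E\big[\prod_{s\in S}p_{i,s}\big]}.$$

This is modular in every topological order.

Conversely, suppose that all excess losses vanish, so that the Bayes forecast is $\hat{\mathsf p}^\prec$. Its marginal on an initial segment $B$ is the product of the factors in $B$, and depends only on $X_{B,S}$. Thus $B$ is self-predictive, and Theorem 2(a) makes it ancestral. ∎

## 7. Examples

**The Gaussian exception occurs.** Let

$$X_t=a_t+\varepsilon_t,\qquad Y_t=\rho X_t+\sqrt{1-\rho^2}\,(a'_t+\varepsilon'_t),$$

where $a,a'$ are independent copies of a centered AR(1) process and the noises are standard normal. Exchanging $X$ and $Y$ preserves the law of $(p_t)$, so the direction is not identifiable. This model plays the role that the linear Gaussian model plays for LiNGAM (Shimizu et al., 2006).

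**For binary variables the criterion is exact.** Let $X\to Y$ be binary and satisfy (A1)–(A3). With positive probability, $k$ and $\ell$ are invertible matrices. Hence $p$ is decoupled only if both marginals are constant. If both are constant, the reverse factorization is itself an independent-change model. So $Y\to X$ can be excluded if and only if at least one marginal moves.

**Regularity and memory are both needed.** Take a Dirichlet $2\times2$ table whose mean is not a product distribution. The frozen pair $p_1=p_0$ satisfies (2) and has no Gaussian component, yet $\mu_0$ and $\nu_1$ are correlated. This pair is not regular. Two independent tables form a regular pair satisfying (2), yet they are not decoupled. This pair has no memory.

## 8. Conclusion

For drifting mechanisms, the asymmetry of independent change can be proved, and its exceptions can be described without assuming a functional form. Outside those exceptions, knowing a causal order is equivalent to knowing an order in which modular forecasts lose nothing.

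The results assume positive densities, instantaneous effects, acyclicity and no hidden confounders. Theorem 2 also assumes reversible Markov states. It gives no bound on the number of past observations needed to expose a wrong order, and we have not shown that consecutive observation times suffice. These questions, and finite-sample rates, are left open.

---

# Supplementary Material

Random densities are identified up to null sets and regarded as random elements of $L^0$. We use jointly measurable versions, so that $\mu(x)$ is a function of $\mu$ for almost every $x$. "Function of" always means measurable up to null events.

*Draws* from $p$ are conditionally i.i.d. given $p$. An infinite sequence of draws determines $p$ almost surely. Consequently the *moments* $E\prod_jp(z_j)$, known for almost all tuples of every length, determine the law of $p$. The same holds for finite families of random densities. It also holds for conditional densities, after multiplying them by a fixed marginal.

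## S1. Proof of Theorem 1

We may replace the reference measures by equivalent probability measures. Let $\lambda$ be their product, and write $z=(x,y)$. Call $p$ *two-sided* if $\mu\perp k$ and $\nu\perp\ell$.

Consider an integrable weight $w=\prod_jp(z_j)^{\alpha_j}$. It is a function of $\mu$ times a function of $k$, and also a function of $\nu$ times a function of $\ell$. Hence a two-sided $p$ stays two-sided under the equivalent measure $w\,d\mathbb P/Ew$, which we call the *tilt by $w$*. Under the tilt, the law of $\mu$ does not depend on the $y_j$, and the law of $\nu$ does not depend on the $x_j$. For $\alpha_j=1$ this is the posterior independence of Spiegelhalter and Lauritzen (1990).

**Lemma S1.** *If $p$ is two-sided, a random variable that is both a function of $\mu$ and a function of $\nu$ is constant.*

*Proof.* We may assume that the variable $\xi$ is bounded. Given $n$ draws, its posterior mean is a function of $(x_j)$ and also a function of $(y_j)$. The draws have a positive density, so by Fubini's theorem this mean is constant. It converges to $\xi$ as $n\to\infty$. ∎

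We use the theorem of Darmois (1953) and Skitovich (1954). It states that if two linear forms in independent real variables are independent, then each variable with a nonzero coefficient in both forms is normal, possibly degenerate.

**Lemma S2.** *Let $0<\rho<1$. If $B-\rho A\perp A$ and $A-\rho B\perp B$, then $(A,B)$ is normal with covariance $sR$ for some $s\ge0$.*

*Proof.* With $C=B-\rho A$, the forms $\rho A+C$ and $(1-\rho^2)A-\rho C$ are independent. So $A$ and $C$ are independent normal variables. The hypotheses then give $\operatorname{Cov}(A,B)=\rho\operatorname{Var}A=\rho\operatorname{Var}B$. ∎

The next lemma passes from the hidden distributions to the observed variables.

**Lemma S3.** *Let $p$ be two-sided and $0<\rho<1$. Suppose that $F$, $G$, $G-\rho F$ and $F-\rho G$ are functions of $\mu$, $\nu$, $k$ and $\ell$, respectively, and that $F$ is not constant. Then $p$ has a Gaussian component.*

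*Proof.* By Lemma S2 we may normalize so that $\mathbf F=(F,G)\sim N(0,R)$.

*Step 1: tilted means are additive.* For almost every $z$, Lemma S2 applies under the tilt by $p(z)$. The tilted law of $F$ depends only on $x$, and that of $G$ only on $y$. Their common variance is therefore a constant $s$. Thus under this tilt

$$\mathbf F\sim N(\mathbf f(z),sR),\qquad \mathbf f(z)=(f(x),g(y)),$$

for measurable functions $f,g$. Since the tilt is an equivalent measure, $s>0$.

Now fix positive $\alpha_1,\dots,\alpha_n$ with sum one. The weight $w=\prod_jp(z_j)^{\alpha_j}$ is integrable by Hölder's inequality. By the same reasoning, for almost all $(z_j)$ the tilted law of $\mathbf F$ is $N(\mathbf m_\alpha,s_\alpha R)$, where $s_\alpha$ does not depend on $(z_j)$.

We claim that $s_\alpha=s$. The map $x\mapsto\mu(x)$ takes values in a separable $L^1$ space of random variables, so almost every $\mu(x_0)$ lies in its essential range. For such an $x_0$ and any $\epsilon>0$, a set of tuples of positive measure has $E|\mu(x_j)-\mu(x_0)|<\epsilon$ for all $j$. A geometric mean lies between the minimum and the maximum, so these tuples satisfy

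$$E\Big|\prod_j\mu(x_j)^{\alpha_j}-\mu(x_0)\Big|<n\epsilon.$$

Hence $N(f(x_0),s)$ is a total variation limit of normal laws of variance $s_\alpha$. This proves the claim.

For $u\in\mathbb R^2$, Hölder's inequality gives

$$E[e^{u\cdot\mathbf F}w]\le\prod_jE[e^{u\cdot\mathbf F}p(z_j)]^{\alpha_j}.$$

After taking logarithms, the terms quadratic in $u$ cancel. So $u\cdot(\mathbf m_\alpha-\sum_j\alpha_j\mathbf f(z_j))$ is bounded above over all $u$. It follows that $\mathbf m_\alpha=\sum_j\alpha_j\mathbf f(z_j)$.

For fixed $u$, define the random functions

$$\xi(z)=e^{u\cdot\mathbf F-s\,u^{\mathsf T}Ru/2}\,p(z),\qquad \xi'(z)=e^{u\cdot\mathbf f(z)}\,p(z).$$

We have shown that, for almost all $(z_j)$ and all rational $\alpha$ as above,

$$E\prod_j\xi(z_j)^{\alpha_j}=E\prod_j\xi'(z_j)^{\alpha_j}. \tag{S1}$$

*Step 2: property (G3).* Write $\|\xi\|=\int\xi\,d\lambda$. The case $n=1$ gives $E\|\xi'\|=E\|\xi\|=:C<\infty$. We claim that for every bounded measurable $\phi$,

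$$E\big[\|\xi\|\,\phi(\xi/\|\xi\|)\big]=E\big[\|\xi'\|\,\phi(\xi'/\|\xi'\|)\big]. \tag{S2}$$

Identities of this kind appear in the theory of zonoid equivalence (Molchanov et al., 2014). We prove this one directly.

Consider the vector $(\log[\xi(z_j)/\xi(z_1)])_{j=2}^n$ under the finite measure $\xi(z_1)\,d\mathbb P$, and its primed counterpart. Their Laplace transforms are finite on the open set $\{\alpha_j>0,\ \sum_{j\ge2}\alpha_j<1\}$. By (S1) and continuity they agree there, so the two laws agree.

Integrating over the points, the sequence $(z_j,\xi(z_j)/\xi(z_1))_{j\ge1}$ under $\xi(z_1)\,d\mathbb P\,d\lambda^{\mathbb N}$ has the same law as its primed counterpart. By the law of large numbers,

$$\frac{\sum_{j\le n}1_A(z_j)\xi(z_j)}{\sum_{j\le n}\xi(z_j)}\longrightarrow\frac{\int_A\xi\,d\lambda}{\|\xi\|}$$

for all $A$ in a countable generating algebra, and likewise for $\xi'$. So the same measurable map recovers the normalized density from each sequence. This proves (S2). Since $\xi/\|\xi\|=p$ and both weights are positive, (G3) follows.

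*Step 3: property (G1).* Take $u=\beta(-\rho,1)$. Then $\xi=\gamma p$, where $\gamma$ is a function of $k$ and $E\gamma=C$. Also $\int\xi'(x,y)\,dy=\mu(x)\kappa(x)$, where

$$\kappa(x)=\int e^{\beta(g(y)-\rho f(x))}k(y\mid x)\,dy.$$

Since $\mu\perp k$, the case $n=1$ of (S1) gives $E\kappa(x)=C$ for almost every $x$. Apply (S2) to $\phi(q)=\big(\int(\int q\,dy)^{1/2}dx\big)^2\le1$. We obtain

$$\iint E\sqrt{\mu(x)\mu(x')}\ \Big(C-E\sqrt{\kappa(x)\kappa(x')}\Big)\,dx\,dx'=0.$$

The bracket equals $\frac12E\big(\sqrt{\kappa(x)}-\sqrt{\kappa(x')}\big)^2$. So almost surely $\kappa$ is constant in $x$, simultaneously for all rational $\beta$.

Therefore, under $p$, the variable $g(Y)-\rho f(X)$ is independent of $X$, and its law is a function of $k$. By symmetry, $f(X)-\rho g(Y)$ is independent of $Y$, and its law is a function of $\ell$. Lemma S2 now gives $\mathbf f(Z)\sim N(\mathbf m(p),vR)$ under $p$. The variance $v$ is a function of $\mu$ and also of $\nu$, so it is constant by Lemma S1.

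If $v=0$, then $\mathbf f$ is almost everywhere constant. The constant is $E\mathbf F=0$, so $\xi'=p$. Then (S2) forces $\|\xi\|=1$ almost surely for every $u$, which is false. Hence $v>0$, and we rescale $f,g$ to make $v=1$.

*Step 4: property (G2).* The variables $m_1$, $m_2$, $m_2-\rho m_1$ and $m_1-\rho m_2$ are functions of $\mu$, $\nu$, $k$ and $\ell$, respectively. By Lemma S2, $\mathbf m$ is normal with covariance $\tau R$. The reweighting in (G3) adds $Ru$ to $\mathbf m$, so $\tau>0$. Subtracting constants from $f$ and $g$ centers $\mathbf m$. ∎

**Proof of Theorem 1.** The proof has two phases.

*Phase I: an operator compatible with both factorizations.* Let $\pi_t$ be the law of $p_t$, and let $d$ be the density of $(p_0,p_1)$ with respect to $\pi_0\otimes\pi_1$. By (2), each $p_t$ is two-sided and

$$d=d_\mu\,d_k=d_\nu\,d_\ell.$$

Here $d_\mu$ is the density of $(\mu_0,\mu_1)$ with respect to the product of its marginals, and similarly for the others. Under $\pi_0\otimes\pi_1$, the variables $\log d_\mu$ and $\log d_k$ are independent with a square-integrable sum. Hence each is square integrable. The same holds for $\log d_\nu$ and $\log d_\ell$.

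Center each log-density in both arguments. This gives kernels

$$K=K_\mu+K_k=K_\nu+K_\ell.$$

Regard them as Hilbert–Schmidt operators from $H_0$ to $H_1$, where $H_t$ is the mean-zero subspace of $L^2(\pi_t)$.

On $H_t$, let $P_t,P'_t,Q_t,Q'_t$ be the conditional expectations given $\mu_t,k_t,\nu_t,\ell_t$. Two-sidedness gives $P_tP_t'=Q_tQ_t'=0$. Since $K_\mu=P_1K_\mu P_0$ and $K_k=P_1'K_kP_0'$, we get

$$P_1K=K_\mu=KP_0,\qquad (P_1+P_1')K=K.$$

The same identities hold with $Q,Q',\nu$ in place of $P,P',\mu$.

Drop the subscript 1 from the projections. Then $P$ and $Q$ commute with the compact operator $KK^*$. Each eigenspace $\mathcal E$ of $KK^*$ with nonzero eigenvalue is finite-dimensional and invariant under $P$ and $Q$. On it, $P'=I-P$ and $Q'=I-Q$.

*Phase II: the two alternatives.* Suppose that $QP\neq0$ on some $\mathcal E$. Then $PQP$ has a unit eigenvector $F\in P\mathcal E$ with eigenvalue $\rho^2$, where $0<\rho\le1$. If $\rho=1$, then $QF=F$, contradicting Lemma S1. So $\rho<1$. Put $G=QF/\rho$. Then $PG=\rho F$, and

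$$G-\rho F=P'G,\qquad F-\rho G=Q'F.$$

By Lemma S3, $p_1$ has a Gaussian component.

Otherwise $QP=0$ on every $\mathcal E$, and taking adjoints gives $PQ=0$ there too. These eigenspaces span the closure of the range of $K$. Hence $Q'K_\mu=K_\mu$, so the kernel $K_\mu$ is a function of $(\mu_0,\ell_1)$.

Write $\log d_\mu=a(\mu_0)+b(\mu_1)+K_\mu$. Since $\int d_\mu\,d\pi_0=1$, the quantity $e^{-b}=\int e^{a+K_\mu}d\pi_0$ is a function of $\ell_1$. So $d_\mu$ itself is a function of $(\mu_0,\ell_1)$.

Integrating out $k_0$ shows that $(\mu_0,p_1)$ has density $d_\mu$ with respect to the product of its marginals. Under that product, $\nu_1$ is independent of $(\mu_0,\ell_1)$. A density depending only on $(\mu_0,\ell_1)$ preserves this independence. Thus $\mu_0\perp\nu_1$, and by symmetry $\nu_0\perp\mu_1$.

Finally, assume full memory. For bounded $\psi$, the variable

$$E[\psi(\mu_0)\mid p_1]=\int\psi(\mu_0)\,d_\mu\,d\pi_0$$

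is both a function of $\mu_1$ and a function of $\ell_1$. These variables are dense among the square-integrable functions of $\mu_1$. Indeed, if $\phi(\mu_1)$ is orthogonal to all of them, then $E[\phi(\mu_1)\mid p_0]=E[\phi(\mu_1)\mid\mu_0]=0$, so $\phi=0$.

Hence $\mu_1$ is a function of $\ell_1$, and by symmetry $\nu_1$ is a function of $k_1$. For an independent copy $p_1'$, the pair $(\mu_1',k_1)$ has the law of $(\mu_1,k_1)$, and $(\nu_1',\ell_1)$ has the law of $(\nu_1,\ell_1)$. The two identities of Definition 1 follow. ∎

## S2. Proof of Theorem 2

Let $T$ be the transition operator of the joint state $\theta_t$ on $L^2$. It is self-adjoint and injective, being a tensor product of such operators. For square-integrable $\phi$,

$$E[\phi(\theta_0)\phi(\theta_2)]=\|T\phi\|^2,\quad\text{which is positive unless }\phi=0. \tag{S3}$$

**Lemma S4.** *For every measurable map $q$, the pair $(q(\theta_0),q(\theta_2))$ is regular and has full memory.*

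*Proof.* Full memory follows from (S3). Let $d$ be the one-step density of the joint state. The density $\tilde d$ of the pair is a conditional expectation of $d(\theta_0,\theta_1)d(\theta_1,\theta_2)$ under the product of three stationary laws. By Jensen's inequality, $\log\tilde d$ is bounded below by a square-integrable function. Also $(\log^+\tilde d)^2\le\tilde d$, which is integrable. ∎

**Lemma S5.** *Consider functions $(t_1,\dots,t_n)\mapsto E\prod_j\phi_j(\Theta_{t_j})$, where $\Theta$ is a stationary reversible Markov chain with injective transition operator and the $\phi_j$ have all moments. If two such functions, possibly for different chains, agree for $t_1<\dots<t_n$, then they agree for $t_1\le\dots\le t_n$.*

*Proof.* Fix all gaps between consecutive times except one, of length $r$. By the Markov property, each function has the form $\langle u,U^rv\rangle$, where $U$ is its transition operator and $u,v\in L^2$. By the spectral theorem, their difference is $\int\zeta^r\sigma(d\zeta)$ for a finite signed measure $\sigma$ on $[-1,1]$. Injectivity gives $\sigma(\{0\})=0$.

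If the integral vanishes for all $r\ge1$, then $\zeta\,\sigma(d\zeta)=0$ by the Weierstrass theorem. So $\sigma=0$, and the integral also vanishes for $r=0$. Apply this to the gaps one after another. ∎

**Lemma S6.** *Let $B$ be self-predictive. Let $\nu_t$ be the marginal of $X_B$ under $p_t$, and $\ell_t$ the conditional of the remaining variables. Then $(\nu_0,\nu_2)\perp(\ell_0,\ell_2)$.*

*Proof.* Write $z$ for a full observation and $y$ for its $B$-part. Enlarge the probability space by infinitely many draws from each $p_t$, all independent given the states.

*Step 1: repeated times.* For bounded $h$, write $\nu_t(h)=\int h\,\nu_t$. Condition (3) says that, for $s_1<\dots<s_n<t$ and almost all $(z_j)$,

$$E\Big[\nu_t(h)\prod_jp_{s_j}(z_j)\Big]E\Big[\prod_j\nu_{s_j}(y_j)\Big]=E\Big[\prod_jp_{s_j}(z_j)\Big]E\Big[\nu_t(h)\prod_j\nu_{s_j}(y_j)\Big].$$

There are countably many time tuples, so one null set serves for all of them. By (A2), $p(z)\le\prod_iM_i$ and $\nu(y)\le\prod_{i\in B}M_i$. Each side is therefore a function of the kind in Lemma S5, for the chain formed by two independent copies of $\theta$. So the identity holds for $s_1\le\dots\le s_n\le t$.

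Let $\mathbf Z$ be any finite family of draws at times at most $t$, with $B$-parts $\mathbf Y$. We have shown that the $B$-part of a further draw at time $t$ is independent of $\mathbf Z$ given $\mathbf Y$. Adding further draws one at a time gives $Y'_r\perp\mathbf Z\mid(\mathbf Y,Y'_1,\dots,Y'_{r-1})$, and hence $(Y'_1,\dots,Y'_r)\perp\mathbf Z\mid\mathbf Y$. Letting $r\to\infty$, we obtain

$$\nu_t\perp\mathbf Z\mid\mathbf Y. \tag{S4}$$

*Step 2: a de Finetti argument* (compare Guo et al., 2023). Now let $\mathbf Z$ consist of $n$ draws at time 0, and $\mathbf Z'$ of $r$ draws at time 2. By (S4),

$$\nu_2\perp\mathbf Z\mid\mathbf Y\qquad\text{and}\qquad\nu_2\perp\mathbf Z'\mid(\mathbf Z,\mathbf Y').$$

Given $(\mathbf Z,\mathbf Y',\nu_2)$, the remaining coordinates of $\mathbf Z'$ have density $E[\prod_j\ell_2(z'_j)\mid\mathbf Z,\nu_2]$. The second independence says that these moments do not depend on $\nu_2$. As $r$ is arbitrary, $\nu_2\perp\ell_2\mid\mathbf Z$. With the first independence, this gives, for bounded $\phi$,

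$$E[\phi(\nu_2)\mid\mathbf Z,\ell_2]=E[\phi(\nu_2)\mid\mathbf Y].$$

As $n\to\infty$, the two sides converge to $E[\phi(\nu_2)\mid p_0,\ell_2]$ and $E[\phi(\nu_2)\mid\nu_0]$. Hence

$$\nu_2\perp(\ell_0,\ell_2)\mid\nu_0. \tag{S5}$$

*Step 3: removing the conditioning.* Fix values $(y_j),(y'_j)$ and a bounded test function of the remaining coordinates of $(\mathbf Z,\mathbf Z')$. Let $\eta$ be its integral against $\prod_j\ell_0(\cdot\mid y_j)\prod_j\ell_2(\cdot\mid y_j')$, and put $a=\prod_j\nu_0(y_j)$.

Given $\nu_2$ and these values, the conditional mean of the test function is $E[a\eta\mid\nu_2]/E[a\mid\nu_2]$. By (S4), for almost all values this ratio is a nonrandom number $c$. By (S5), $E[\eta\mid\nu_0,\nu_2]$ is a function $\psi(\nu_0)$. So the square-integrable function $a(\psi-c)$ of $\nu_0$ has conditional mean zero given $\nu_2$. It vanishes by (S3), and since $a>0$ we get $\psi=c$.

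Thus all conditional moments of $(\ell_0,\ell_2)$ given $(\nu_0,\nu_2)$ are nonrandom. This is the claimed independence. ∎

**Proof of Theorem 2.**

*(a)* Let $B$ be ancestral. Given the entire process $X_B$, the density of $X_{V\setminus B,S}$ is

$$\prod_{i\notin B}E\prod_{s\in S}p_i(x_{i,s}\mid x_{\mathrm{pa}(i),s};\theta_{i,s}).$$

It involves $X_B$ only at times in $S$, so (3) holds. This argument applies to every independent-change model.

Next, the intersection of self-predictive sets $A$ and $B$ is self-predictive. Indeed, $E[h(X_{A\cap B,t})\mid X_{V,S}]$ is a function of $X_{A,S}$ and also a function of $X_{B,S}$. By positivity of the density, it is a function of $X_{A\cap B,S}$.

Suppose now that $B$ is self-predictive but not ancestral. In a topological order, let $i$ be the first member of $B$ with a parent outside $B$. Then $W=B\cap\mathrm{an}(i)$ is ancestral and is a proper subset of $\mathrm{an}(i)$. The set $W\cup\{i\}$ is the intersection of $B$ with the ancestral set $\mathrm{an}(i)\cup\{i\}$, so it is self-predictive.

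Apply Lemma S6 to $W\cup\{i\}$. For almost every $w$, the density $q_t^w(x_i)$ is a function of $\nu_t$, and $q^w_t(x_D\mid x_i)$ is a function of $\ell_t$. So these two factors change independently over the times $0,2$. The factors $q^w_t(x_D)$ and $q^w_t(x_i\mid x_D)$ do too, because they are functions of $\theta_{D,t}$ and $\theta_{i,t}$. By Lemma S4, Theorem 1 applies to $(q_0^w,q_2^w)$. By stationarity, $(i,W)$ is then exceptional, a contradiction.

*(b)* Let $\prec$ be a topological order of $\mathcal G'$. Its initial segments are self-predictive, so by (a) it is also a topological order of $\mathcal G$.

Fix $i$ and write $z=(x_{\prec i},x_i)$. The density of $X_{i,\{0,2\}}$ given $X_{\prec i,\{0,2\}}$ is

$$E[p_i(z;\theta_{i,0})\,p_i(z';\theta_{i,2})]=\langle v(z),v(z')\rangle,\qquad v(z)=Tp_i(z;\cdot).$$

If $j\prec i$ is not a parent of $i$ in $\mathcal G'$, this density does not depend on the $j$th coordinates. So for almost all $z,\tilde z$ differing only in coordinate $j$, the vector $v(z)-v(\tilde z)$ is orthogonal to the essential range of $v$. That range contains $v(z)$ and $v(\tilde z)$ for almost all such pairs. Hence $v(z)=v(\tilde z)$.

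Since $T$ is injective, $p_i$ is almost surely free of $x_j$. By (A3), $j$ is not a parent of $i$ in $\mathcal G$.

*(c)* The order $\prec$ is topological for both graphs. If the second model satisfies (A1)–(A3), the argument for parents applies with the roles reversed, so $\mathcal G=\mathcal G'$.

The moments $E\prod_jp_{t_j}(z_j)$ of the two models agree at distinct times, because they are the observed densities. By Lemma S5 they also agree at repeated times. Hence $(p_t)$ has the same law in both models, and each mechanism is a function of $p_t$. ∎

## S3. Proof of Corollary 1

Fix $(i,W)$. We show that $q^w$ fails to be decoupled on a set of $w$ of positive measure, and that it never has a Gaussian component.

**Decoupling in cases (i) and (ii).** Each mechanism is *complete* in the following sense. For fixed parent values, a bounded function of $x_j$ whose integral under $p_j$ is almost surely zero must vanish almost everywhere.

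In case (i), this holds because the support has nonempty interior. In case (ii), fix all state coordinates except the intercept. The function then annihilates almost every translate of the scaled noise density, and by continuity every translate. Wiener's theorem (1932) states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. So the function vanishes.

Suppose that $q^w$ is decoupled. For almost all $x_i$ and $\theta$, the bounded function

$$H(x_D)=q^w(x_i\mid x_D)-q^w(x_i)$$

has integral zero under $\prod_{j\in D}p_j(\cdot\mid\cdot\,;\theta_j')$, for almost every $\theta'_D$. Let $j$ be the first node of $D$ in a topological order. Its parents lie in $W$. Completeness at $j$ shows that the integral over the other nodes of $D$ is zero, for almost all $x_j$ and $\theta'_{D\setminus j}$. Repeating this along $D$ gives $H=0$.

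Thus, at this $w$, the mechanism $p_i$ is almost surely free of $x_D$. Since $D$ contains a parent of $i$, (A3) rules this out on a set of $w$ of positive measure.

**Decoupling in case (iii).** Let $j\in D$ be a parent of $i$. Under the Gaussian density $q^w$, the covariance of $X_j$ and $X_i$ is a nonconstant affine function of $b_{ij}$, so it is almost surely nonzero. The regression of $X_j$ on $X_i$ therefore has nonzero slope.

Compare the variances of $X_j$ in the second identity of Definition 1. They agree only if $X_i$ has the same variance under $q^w$ and under an independent copy. That variance would then be constant. But it is a quadratic in $b_{ij}$ with positive leading coefficient. So $q^w$ is not decoupled.

**Gaussian components.** In case (i), no function of $X_i$ has a nondegenerate normal law.

In the other cases, suppose that $q^w$ has a Gaussian component. Use (G1), and (G3) with $u=(0,\beta)$. For almost every state and $x_D$, the density $r=q^w(\cdot\mid x_D)$ then has two properties.

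- Under $r$, the variable $g(X_i)$ is normal with variance $1-\rho^2$.
- For every rational $\beta$, the normalized density $r_\beta\propto re^{\beta g}$ belongs to the same family as $r$. This family consists of the normal densities, or of the translates of the non-Gaussian noise density.

First let the noise be normal. Then $\log(r_\beta/r)$ is a polynomial of degree at most two, and so is $g$. A polynomial of degree two is bounded on one side and cannot have a nondegenerate normal law. Hence $g$ is affine and nonconstant.

Because $g$ is nonrandom, the noise variance must be constant. This is a contradiction in case (ii). In case (iii), (G1) also makes $\sum_{j\in D\cap\mathrm{pa}(i)}b_{ij}x_j$ equal to a nonrandom function of $x_D$ plus a random constant. So these $b_{ij}$ are constant, again a contradiction.

Now let the noise be non-Gaussian. The map $c\mapsto r(\cdot-c)$ is a homeomorphism of $\mathbb R$ onto a closed subset of $L^1$, and $\beta\mapsto r_\beta$ is continuous and injective. Hence $r_\beta=r(\cdot-c(\beta))$ for all real $\beta$, with $c$ continuous and strictly monotone. By the first property,

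$$\int\sqrt{r_\beta r_{\beta'}}=\exp\!\big(-(1-\rho^2)(\beta-\beta')^2/8\big).$$

The left side depends only on $c(\beta)-c(\beta')$. So the inverse of $c$ preserves midpoints, and $c(\beta)=\gamma\beta$ with $\gamma\ne0$. For almost all $(y,\beta)$ we therefore have

$$\log r(y-\gamma\beta)=\log r(y)+\beta g(y)-\log\int re^{\beta g}.$$

The right side is quadratic in $\beta$. Fixing a typical $y$ shows that $\log r$ is almost everywhere quadratic. So the noise is Gaussian, a contradiction. ∎
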